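# LEVEL-LASSO: A globally convergent algorithm with optimal matrix-vector complexity for sparse LASSO solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm, LEVEL-LASSO, for least squares over a 1-norm ball in $\mathbb R^n$ when the solution is $s$-sparse. Gu, Lim, and Wu showed that a restarted Nesterov method converges linearly near a non-degenerate solution, at a rate governed by the full norm of the matrix. Our algorithm needs only quadratic growth, and it converges from every feasible point under the restricted eigenvalue condition. Let $\kappa$ be the ratio of the largest $s$-sparse eigenvalue to the growth constant, and let $\ell=\log(en/s)$. For $\varepsilon\le 1/(e\ell)$, relative accuracy $\varepsilon$ is reached with
$$O\Big(\sqrt\kappa\,\log\tfrac1\varepsilon+\min\Big\{\kappa,\ \big(\sqrt\kappa\,\ell\log\tfrac1\varepsilon\big)^{2/3}\Big\}\Big)$$
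matrix-vector products. In particular, the dimension costs at most an additive $O(\ell^2)$.

We then prove a matching lower bound for all deterministic algorithms, valid once $\kappa$ and $1/\varepsilon$ exceed absolute constants and $s$ exceeds a multiple of the square of the bound. In this range the complexity is determined up to an absolute constant in every dimension.

## 1 Introduction

We study the LASSO problem
$$\min\ f(x)=\tfrac12\|Ax-b\|_2^2\quad\text{s.t.}\quad x\in Q=\{x:\|x\|_1\le\tau\},\tag{1}$$
where $A\in\mathbb R^{m\times n}$ and there is an $s$-sparse solution $x^*$. The cost of an algorithm is its number of products with $A$ and $A^\top$.

Gu, Lim, and Wu [6, Theorem 3] assume that $A$ has the restricted isometry property (RIP) of order $2s$ and that $x^*$ is non-degenerate. They prove that Nesterov's method, restarted with a suitable period and started close enough to $x^*$, reduces the distance to $x^*$ by a factor $\varepsilon$ in $e\sqrt{L/\delta}\,\log(1/\varepsilon)$ iterations. Here $L=\|A\|_2^2$ and $\delta=1-\delta_{2s}$. The result is local, and its rate deteriorates with the dimension, since $L\ge n/m$ when the columns have unit norm.

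Later work gives global rates; see Section 5. In the accelerated bounds we know, $\log(1/\varepsilon)$ is still multiplied by a quantity involving $L$ [4, 15], or $s$ and $\log n$ [5, 8], or a condition number at an enlarged sparsity level [13]. We remove all three dependencies from this factor and determine the additive cost that remains.

Fix integers $1\le s\le r\le n$, the main case being $r=s$. We are given $c_0\in Q$, a bound $\Delta_0\ge f(c_0)-f(x^*)$ with $\Delta_0>0$, and constants $0<\mu\le L_r$ such that

- **(A1)** $\|Ah\|_2^2\le L_r\|h\|_2^2$ for every $r$-sparse $h$;
- **(A2)** $f(x)-f(x^*)\ge\frac\mu2\|x-x^*\|_2^2$ for every $x\in Q$ with $f(x)\le f(c_0)$.

The goal is a point $c\in Q$ with $f(c)-f(x^*)\le\varepsilon\Delta_0$. Put
$$\kappa=\frac{L_r}{\mu},\qquad \nu=\frac{\kappa s}{r},\qquad \ell=\log\frac{en}{r},\qquad J=\log\frac1\varepsilon,$$
and
$$N_*=\sqrt\kappa\,J+\min\{\nu,\ (\nu J^2\ell^2)^{1/3}\}.\tag{2}$$

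Theorem 1 shows that LEVEL-LASSO reaches the goal with $O(N_*)$ products when $\varepsilon\le1/(e\ell)$. Theorem 2 gives the matching lower bound. By the arithmetic-geometric mean inequality,
$$N_*\le2\sqrt\kappa\,J+\min\{\kappa,\ell^2\}.\tag{3}$$
For $r=s$, the optimal cost thus has order $\sqrt\kappa J$ until $\ell^2$ exceeds $\sqrt\kappa J$. If $J<\sqrt\kappa$, it then grows like $\ell^{2/3}$, and it levels off at $\kappa$ when $\ell$ reaches $\kappa/J$.

The hypotheses of [6] imply (A1) and (A2) with $\kappa=4/\delta$. So under those same hypotheses, $L$ is replaced in the rate by an absolute constant. Under the restricted eigenvalue condition, neither non-degeneracy nor a good starting point is needed (Corollary 1).

### 1.1 Notation and terminology

A vector is $s$-sparse if it has at most $s$ nonzero entries. We write $x(i)$ for the $i$-th entry of $x$, and $x_I$ for $x$ with its entries outside $I$ set to zero. An unmarked norm is Euclidean, logarithms are natural, and constants in $O(\cdot)$ are absolute. The RIP constant $\delta_k$ is the least number with $|\|Ah\|^2-\|h\|^2|\le\delta_k\|h\|^2$ for all $k$-sparse $h$.

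We use one standard estimate. Sort the entries of $h$ by decreasing magnitude and cut them into groups $h^{(1)},h^{(2)},\dots$ of size $r$. Each entry of a group is at most the mean magnitude of the preceding group. Hence
$$\sum_{j\ge2}\|h^{(j)}\|\le\frac{\|h\|_1}{\sqrt r},\qquad \|Ah\|\le\sqrt{L_r}\Big(\|h\|+\frac{\|h\|_1}{\sqrt r}\Big).\tag{4}$$

### 1.2 Organization of the paper

Section 2 describes the algorithm and Section 3 proves its convergence rate. Section 4 proves the lower bound. Section 5 compares the results with other methods.

## 2 LEVEL-LASSO

As in [6], we run epochs of $K$ accelerated steps and update the prox-center between epochs. Throughout Sections 2 and 3 we assume $\varepsilon\le1/(e\ell)$, and we set
$$\Lambda=\frac{Jr}{s}\ge1+\log\ell,\qquad K=\Big\lceil \frac{C_0N_*}{J}\Big\rceil=\Big\lceil C_0\Big(\sqrt\kappa+\min\Big\{\frac\kappa\Lambda,\Big(\frac{\kappa\ell^2}{\Lambda}\Big)^{1/3}\Big\}\Big)\Big\rceil.\tag{5}$$
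The absolute constant $C_0\ge4$ is fixed in Lemma 3.

An epoch starts at a prox-center $c\in Q$ and tries to decrease $f$ by a given amount $\Delta$. Let $T$ index $s$ entries of $c$ of largest magnitude, and put
$$R=4\sqrt{\Delta/\mu},\qquad \rho=R\sqrt{r/\Lambda},\qquad a=\rho/r .$$

### 2.1 The prox-function

If $\Lambda\ge\sqrt\kappa$ or $\Lambda\ell\ge\kappa$, we are in the *Euclidean case*. We take $D_w(u,z)=\frac12\|u-z\|^2$, and the subscript plays no role.

Otherwise we are in the *weighted case*. Put $q=2+\ell/\Lambda$ and $\eta=1/(q^2+K/\Lambda)$, and define
$$\phi(t)=t\min\{q,\ 2+\log(1/t)\}\quad(0<t\le1),\qquad \phi(t)=2\quad(t>1).$$
The function $\phi$ is continuous and nondecreasing, and $\phi(2t)\le2\phi(t)$. On $(0,1)$ it satisfies
$$2t\le\phi(t)\le qt,\qquad \frac{\phi(t)}{2t}\le\phi'(t)\le\frac{\phi(t)}{t},\tag{6}$$
where the derivative exists except at one point at most. For a scalar weight in $(0,1]$, and then for a vector of weights, let
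$$d_w(u,z)=\int_z^u\frac{u-t}{\phi(\max\{w,|t|\})}\,dt,\qquad D_w(u,z)=\sum_i d_{w(i)}\Big(\frac{u(i)}a,\frac{z(i)}a\Big).$$
This is the Bregman divergence of a strictly convex $C^2$ function.

The weights follow the iterates $z_k$ of the epoch. For $i\in T$ we keep $w_k(i)=\bar w_k(i)=1$. For $i\notin T$ we start from $w_0(i)=e^{-\ell}$ and set
$$\bar w_k(i)=\max\big\{w_{k-1}(i),\ \min\{|z_k(i)|/a,\,1\}\big\},\qquad w_k(i)=\bar w_k(i)-\eta\,\phi(\bar w_k(i)).\tag{7}$$
A weight rises at once when its coordinate grows, and then decays slowly. By (6), entrywise,
$$\bar w_{k+1}\ge w_k\ge(1-1/q)\,\bar w_k\ge\bar w_k/2 .\tag{8}$$

### 2.2 An accelerated level method for LASSO

An epoch is an accelerated level method in the style of Lan [11]. It maintains a subspace $V_k\subseteq\mathbb R^m$ with orthogonal projector $P_k$, and it uses the lower model $\frac12\|P_k(Ax-b)\|^2\le f(x)$. This is a least-squares form of the symmetric rank-one model used by Ouyang [17].

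Let $Z_k$ be the set of $z$ with $\|z_{T^c}\|_1\le\rho$ for which some $\theta\in[0,1]$ satisfies
$$x:=c-\theta c_{T^c}+z\in Q,\qquad \tfrac12\|P_{k-1}(Ax-b)\|^2\le f(c)-2\Delta.\tag{9}$$
This set is compact and convex.

**Algorithm 1** EPOCH$(c,\Delta)$

1. Set $z_0=0$, $y_0=c$, and $V_0=\operatorname{span}\{Ac-b,\ Ac_{T^c}\}$. Initialize the weights.
2. For $k=1,\dots,K$:
   - If $Z_k$ is empty, return $y_{k-1}$.
   - Let $z_k$ minimize $D_{w_{k-1}}(z,z_{k-1})$ over $Z_k$. Let $x_k$ be a corresponding point in (9).
   - Write $(I-P_{k-1})Az_k=g_kv_k$, where either $g_k>0$ and $\|v_k\|=1$, or $g_k=0$ and $v_k=0$. Set $V_k=V_{k-1}+\operatorname{span}\{v_k\}$.
   - Let $y_k$ minimize $f$ on the segment $[y_{k-1},x_k]$. In the weighted case, apply (7).
3. Return $y_K$.

The model is known explicitly once $A^\top$ has been applied to a basis of $V_{k-1}$. The residuals of $x_k$ and $y_k$ are combinations of stored vectors. An epoch therefore needs at most four products to start and two per step, namely $Az_k$ and $A^\top v_k$. The projections are convex programs in known data, and we assume that they are solved exactly.

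### 2.3 Prox-center updates

**Algorithm 2** LEVEL-LASSO

1. Set $c=c_0$ and $\Delta=\Delta_0$.
2. Repeat $\lceil25J\rceil$ times:
   - Compute $y=\text{EPOCH}(c,\Delta)$.
   - If $f(y)\le f(c)-\Delta$, the epoch *succeeds*; replace $c$ by $y$.
   - Otherwise it *fails*; replace $\Delta$ by $\Delta/2$.
3. Return $c$.

## 3 Global linear convergence

We first bound the sum of the model errors $g_k$ in an epoch. We then find a threshold for $\Delta$ below which an epoch must succeed. The main theorem follows by counting successes and failures.

### 3.1 The total error of the model

Our first lemma turns (A1) into a bound involving many columns. It is a net argument in the spirit of comparisons between weak and strong moments [12].

**Lemma 1.** *Let $v_1,\dots,v_p$ be pairwise orthogonal, each of norm $0$ or $1$. For every $E\subseteq\{1,\dots,n\}$,*
$$\sum_{i\in E}\sum_{k=1}^p(A^\top v_k)(i)^2\le4L_r\big(|E|/r+5^p\big).$$

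*Proof.* Let $P$ project onto the span of the $v_k$, which we may assume is nonzero, and let $A_i$ be the $i$-th column of $A$. The left side is $\sum_{i\in E}\|PA_i\|^2$. The unit sphere of the span has a $\frac12$-net with at most $5^p$ points. Assign to each $i\in E$ a net point $v$ with $\langle v,A_i\rangle\ge\frac12\|PA_i\|$.

Split $E$ into at most $|E|/r+5^p$ sets, each of size at most $r$ and with a common net point $v$. By (A1), the sum of $\langle v,A_i\rangle^2$ over one such set is at most $L_r$. ∎

For the rest of this subsection, suppose that
$$\text{some }u\text{ with }\|u\|\le R\text{ lies in every }Z_k\text{ formed in the epoch.}\tag{10}$$
Then all $K$ steps are taken. The optimality condition for $z_k$ gives the usual three-point inequality
$$D_{w_{k-1}}(u,z_k)+D_{w_{k-1}}(z_k,z_{k-1})\le D_{w_{k-1}}(u,z_{k-1}).\tag{11}$$
In the weighted case, and for the analysis only, we extend the epoch to $K'=K+\lfloor q\rfloor$ steps. For $k>K$ put $z_k=z_K$ and $v_k=0$, and continue to apply (7). Inequality (11) remains true.

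**Lemma 2.** *In the weighted case, (10) implies*
$$\sum_{k=1}^{K}\sum_i\frac{(z_k(i)-z_{k-1}(i))^2}{\phi(\bar w_k(i))}\le72R^2,\qquad \sum_{k=1}^{K'}\|\bar w_k\|_1\le145\,r\,(K+\Lambda q^2).$$

*Proof.* Divide $u$ and the $z_k$ by $a$, so that $a=1$, $\rho=r$, and $R^2=\Lambda r$. We use the potential
$$\Psi_k=D_{w_k}(u,z_k)+\sum_{i\notin T}G_i(w_k(i)),\qquad G_i(w)=\int_{e^{-\ell}}^w\frac{t-2|u(i)|}{4\phi(t)}\,dt .$$

Fix $i\notin T$ and drop it from the notation. Let $I(w)$ be the integral of $|u-t|$ over the part of the segment between $z_k$ and $u$ that lies in $[-w,w]$. Then $-\partial_wd_w(u,z_k)=I(w)\phi'(w)/\phi(w)^2$, so (6) gives
$$\frac{I(w)}{2w\phi(w)}\le-\partial_wd_w(u,z_k)\le\frac{I(w)}{w\phi(w)}.\tag{12}$$

While the weight rises from $w_{k-1}$ to $\bar w_k$, we have $w\le|z_k|$. If $|u|\le w/2$, then $I(w)\ge(w-|u|)^2/2\ge w(w-2|u|)/2$. The resulting bound on $I(w)$ is trivial if $|u|>w/2$. By (12), the sum $d_w(u,z_k)+G(w)$ does not increase.

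Next the weight falls from $\bar w_k$ to $w_k$. Since $I(w)\le2w(|u|+|z_k|)$,
$$-\partial_w\big(d_w(u,z_k)+G(w)\big)\le\frac{\frac52|u|+2|z_k|}{\phi(w)}-\frac{w}{4\phi(w)} .$$
The interval has length $\eta\phi(\bar w_k)$. On it, $w\ge\bar w_k/2$ and $\phi(\bar w_k)/2\le\phi(w)\le\phi(\bar w_k)$. So the sum increases by at most $\eta(5|u|+4|z_k|-\bar w_k/8)$.

Summing over $i\notin T$ and using (11), we obtain
$$D_{w_{k-1}}(z_k,z_{k-1})+\frac\eta8\sum_{i\notin T}\bar w_k(i)\le\Psi_{k-1}-\Psi_k+9\eta r.\tag{13}$$

To bound the potential at the two ends, note that
$$\int_{e^{-\ell}}^1\frac{dt}{\phi(t)}=\int_0^\ell\frac{dx}{\min\{q,2+x\}}\le\frac\ell q+\log\Big(1+\frac\ell2\Big)\le2\Lambda .$$
An index $i\in T$ contributes $u(i)^2/4$ to $\Psi_0$. An index $i\notin T$ contributes at most $(\frac12+2\Lambda)|u(i)|+u(i)^2/4$, as we see by splitting the integral at $e^{-\ell}$ and $1$. Hence $\Psi_0\le3\Lambda r$. Also $G_i(w)\ge-\Lambda|u(i)|-e^{-\ell}/8$ on $(0,1]$, and $ne^{-\ell}\le r$, so $\Psi_{K'}\ge-\frac32\Lambda r$. Finally, $\eta K'\le\Lambda+\frac12\le\frac32\Lambda$.

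The left side of (13), summed over $k\le K'$, is therefore at most $18\Lambda r$. The second claim follows, because $\Lambda/\eta=K+\Lambda q^2$ and the indices in $T$ contribute at most $rK'$.

For the first claim, let $t$ lie between $z_{k-1}(i)$ and $z_k(i)$. By (7), (8), and $z_0=0$,
$$\min\big\{1,\ \max\{w_{k-1}(i),|t|\}\big\}\le2\bar w_k(i).$$
Thus $\phi(\max\{w_{k-1}(i),|t|\})\le2\phi(\bar w_k(i))$. The $i$-th term of $D_{w_{k-1}}(z_k,z_{k-1})$ is then at least $(z_k(i)-z_{k-1}(i))^2/(4\phi(\bar w_k(i)))$. Summing proves the claim. ∎

**Lemma 3.** *If $C_0$ is a large enough absolute constant, then (10) implies that $\Gamma:=\sum_{k=1}^Kg_k$ satisfies $\Gamma^2\le\Delta K^3/16$.*

*Proof.* Since $Az_{k-1}\in V_{k-1}$, we have $g_k=\langle A^\top v_k,\ z_k-z_{k-1}\rangle$.

*Euclidean case.* By (11), $\sum_k\|z_k-z_{k-1}\|^2\le R^2$. Applying (A1) on $T$ and (4) on $T^c$ gives $g_k\le2\sqrt{L_r}\,(\|z_k-z_{k-1}\|+\rho/\sqrt r)$. Hence
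$$\Gamma^2=O\big(L_rR^2(K+K^2/\Lambda)\big)=O\big(\kappa\Delta(K+K^2/\Lambda)\big).$$
In this case (5) gives $K\ge C_0\sqrt\kappa$ and $K\ge C_0\kappa/\Lambda$. So $\Gamma^2=O(\Delta K^3/C_0)$.

*Weighted case.* By Cauchy–Schwarz and Lemma 2,
$$\Gamma^2\le72R^2\,\Sigma,\qquad \Sigma:=\sum_{k=1}^K\sum_i\phi(\bar w_k(i))\,(A^\top v_k)(i)^2 .$$
For $j\ge0$ let $\lambda_j=\min\{q,j+2\}$ and $p_j=\lfloor\lambda_j/2\rfloor$. Then $\phi(e^{-j})=e^{-j}\lambda_j$ and $\lambda_j\le4p_j$.

Cut the positive integers into consecutive windows of length $p_j$, and consider the windows $W$ that meet $[1,K]$. The window $W^+$ following $W$ lies in $[1,K']$. Let $E_{j,W}$ be the set of $i$ such that $e^{-j-1}<\bar w_k(i)\le e^{-j}$ for some $k\in W$. Lemma 1 gives
$$\Sigma\le4L_r\sum_{j\ge0}\sum_We^{-j}\lambda_j\big(|E_{j,W}|/r+5^{p_j}\big).\tag{14}$$

There are at most $K$ windows for each $j$, and $\sum_j(j+2)e^{-j}5^{1+j/2}$ converges. The terms containing $5^{p_j}$ therefore contribute $O(L_rK)$.

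If $i\in E_{j,W}$ and $k\in W^+$, then (8) gives $\bar w_k(i)\ge(1-1/q)^qe^{-j-1}\ge e^{-j}/11$. Consequently
$$\sum_j\sum_We^{-j}\lambda_j|E_{j,W}|\le4\sum_{k\le K'}\sum_i\ \sum_{j:\,e^{-j}\le11\bar w_k(i)}e^{-j}\le72\sum_{k\le K'}\|\bar w_k\|_1 .$$
By Lemma 2 and (14), $\Sigma=O(L_r(K+\Lambda q^2))$, and so
$$\Gamma^2=O\big(\kappa\Delta(K+\Lambda+\ell^2/\Lambda)\big).$$
In the weighted case $\Lambda<\sqrt\kappa$, and (5) gives $K\ge C_0\sqrt\kappa$ and $K^3\ge C_0^3\kappa\ell^2/\Lambda$. Again $\Gamma^2=O(\Delta K^3/C_0)$. ∎

### 3.2 Progress in one epoch

The radius $\rho$ is smaller than $\sqrt s\,R$, the general bound on the 1-norm of an $s$-sparse vector of length $R$, whenever $r=s$ and $J>1$. The next lemma shows that a fixed $x^*$ can approach this general bound at only a few scales. For $t\ge0$ and $E>0$ define
$$\omega(t)=\max\Big\{\sum_i\beta_i|x^*(i)|:\ \beta\in[0,1]^n,\ \sum_i\beta_ix^*(i)^2\le t\Big\},$$
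$$\chi(E)=\min\Big\{\frac E2,\ \frac{4rE^2}{\mu\Lambda\,\omega(8E/\mu)^2}\Big\}.$$
If $x^*=0$, we take $\chi(E)=E/2$.

**Lemma 4.** *The function $\chi$ is nondecreasing, $\chi(E)\ge E/(2J)$, and*
$$\int_{\varepsilon\Delta_0}^{\Delta_0}\frac{dE}{\chi(E)}\le10J .$$

*Proof.* The maximum defining $\omega$ is attained by using the smallest nonzero entries of $x^*$ first. So $\omega$ is concave and piecewise linear, with $\omega(0)=0$. Each nonzero entry contributes an interval of length $x^*(i)^2$ on which the slope is $1/|x^*(i)|$, and after these intervals the slope is zero. Hence $\int_0^\infty\omega'(t)^2dt\le s$.

By concavity $\omega(t)/t$ is nonincreasing, so $\chi$ is nondecreasing. Cauchy–Schwarz gives $\omega(t)^2\le st$, so $\chi(E)\ge E/(2J)$.

Hardy's inequality [7, Theorem 327] states that $\int_0^\infty\big(t^{-1}\int_0^tg\big)^2dt\le4\int_0^\infty g^2$ for $g\ge0$. Taking $g=\omega'$ and substituting $t=8E/\mu$, we get
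$$\int_{\varepsilon\Delta_0}^{\Delta_0}\frac{dE}{\chi(E)}\le2J+\frac{2\Lambda}{r}\int_0^\infty\frac{\omega(t)^2}{t^2}\,dt\le2J+\frac{8\Lambda s}{r}=10J.\qquad∎$$

**Lemma 5.** *Let $c\in Q$ satisfy $f(c)\le f(c_0)$ and $E:=f(c)-f(x^*)>0$. If $\Delta\le\chi(E)$, then* EPOCH$(c,\Delta)$ *succeeds.*

*Proof.* Put $\theta=2\Delta/E\le1$ and $u=\theta(x^*-c_T)$. Since $c_T$ is a best $s$-sparse approximation of $c$, (A2) gives
$$\|x^*_{T^c}\|^2\le\|x^*-c_T\|^2\le4\|x^*-c\|^2\le8E/\mu .$$
Thus $\|u\|^2\le16\theta\Delta/\mu\le R^2$. Moreover, $\|u_{T^c}\|_1\le\theta\,\omega(8E/\mu)\le\rho$, because $\Delta\le\chi(E)$. The point in (9) corresponding to $u$ and $\theta$ is $c+\theta(x^*-c)$. It is feasible, and by convexity its value is at most $f(c)-2\Delta$. So (10) holds.

By induction, $Ay_{k-1}-b\in V_{k-1}$. For $t\in[0,1]$, the residual of $(1-t)y_{k-1}+tx_k$ therefore has component $tg_kv_k$ orthogonal to $V_{k-1}$. Convexity of the model and (9) give
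$$f(y_k)\le(1-t)f(y_{k-1})+t\,(f(c)-2\Delta)+\tfrac12t^2g_k^2 .$$

Suppose the epoch fails. Then $f(y_k)>f(c)-\Delta$ for all $k$. Take $t=t_k:=\min\{1,\Delta/g_k^2\}$, with $t_k=1$ if $g_k=0$. This gives $f(y_k)\le f(y_{k-1})-t_k\Delta/2$, so $\sum_kt_k<2$.

On the other hand, at least $K/2$ indices have $g_k\le2\Gamma/K$. For these, Lemma 3 and $K\ge4$ give $t_k\ge4/K$. Hence $\sum_kt_k\ge2$, a contradiction. ∎

### 3.3 Global linear convergence of LEVEL-LASSO

**Theorem 1.** *Suppose that $x^*$ is $s$-sparse, that (A1) and (A2) hold, and that $0<\varepsilon\le1/(e\ell)$. Then Algorithm 2 uses*
$$O\big(\sqrt\kappa\,J+\min\{\nu,\ (\nu J^2\ell^2)^{1/3}\}\big)$$
*products with $A$ and $A^\top$. It returns $c\in Q$ with*
$$f(c)-f(x^*)\le\varepsilon\Delta_0,\qquad \|c-x^*\|^2\le2\varepsilon\Delta_0/\mu .$$

*Proof.* The number of products is at most $(2K+4)\lceil25J\rceil=O(N_*)$. The gap $E=f(c)-f(x^*)$ never increases. Suppose that it still exceeds $\varepsilon\Delta_0$ at the end.

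We claim that $\Delta\ge\chi(E)/2$ throughout. This holds initially. A success keeps $\Delta$ and does not increase $\chi(E)$. By Lemma 5, a failure occurs only when $\Delta>\chi(E)$, so halving $\Delta$ preserves the claim.

A success lowers the gap from $E$ to some $E'\le E-\chi(E)/2$. Since $\chi$ is nondecreasing, the integral of $1/\chi$ over $[E',E]$ is at least $\frac12$. By Lemma 4 there are at most $20J$ successes.

Suppose there are $F\ge1$ failures. At the last one, $2^{1-F}\Delta_0>\chi(E)\ge\varepsilon\Delta_0/(2J)$. Hence $F<2+\log_2(J/\varepsilon)\le4J$.

There are thus at most $24J$ epochs, a contradiction. The distance bound follows from (A2). ∎

We now verify the assumptions in the usual settings. Let $S$ be the support of $x^*\ne0$. As in [6], $x^*$ is *non-degenerate* if, for some $\gamma$ and some $\zeta>0$,
$$\nabla f(x^*)_S=-\gamma\operatorname{sgn}(x^*),\qquad \|\nabla f(x^*)_{S^c}\|_\infty\le\gamma-\zeta .$$

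**Corollary 1.** *Let $x^*\neq0$ be $s$-sparse, and let $\varepsilon\le1/(e\ell)$.*

1. *Suppose $\delta=1-\delta_{2s}>0$, $x^*$ is non-degenerate, and $f(c_0)-f(x^*)\le\zeta^2/36$. Then Theorem 1 applies with $r=s$, $L_r=2$, and $\mu=\delta/2$. The cost is*
$$O\big(\delta^{-1/2}\log(1/\varepsilon)+\min\{1/\delta,\ \log^2(en/s)\}\big).$$
2. *Suppose $\|x^*\|_1=\tau$, and suppose the restricted eigenvalue condition holds: $\|Ah\|^2\ge\mu\|h\|^2$ whenever $\|h_{S^c}\|_1\le\|h_S\|_1$. Then (A2) holds for every $c_0\in Q$, whether or not $x^*$ is degenerate.*
3. *Suppose $\|x^*\|_1=\tau$, $\delta=1-\delta_{s+r}>0$, and $r\ge8s/\delta$. Then the cost is $O(\delta^{-1/2}\log(1/\varepsilon))$ from every $c_0\in Q$.*

*Proof.* Let $x=x^*+h\in Q$, and write
$$E=f(x)-f(x^*)=\langle\nabla f(x^*),h\rangle+\tfrac12\|Ah\|^2 .$$
In part 1 the gradient at $x^*$ is nonzero, so $\|x^*\|_1=\tau$ in all three parts. It follows that $\|h_{S^c}\|_1\le-\langle\operatorname{sgn}(x^*),h\rangle\le\|h_S\|_1$.

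In part 1 this gives $E\ge\zeta\|h_{S^c}\|_1+\frac12\|Ah\|^2$. The columns of $A$ have norm at most $\sqrt2$. So for $E\le\zeta^2/36$,
$$\sqrt\delta\,\|h\|\le\|Ah\|+(1+\sqrt2)\|h_{S^c}\|_1\le\sqrt{2E}+3E/\zeta\le2\sqrt E .$$
This is (A2) with $\mu=\delta/2$, and (3) gives the cost.

Part 2 holds because $\langle\nabla f(x^*),h\rangle\ge0$.

For part 3 we use the argument of [3]. Let $h'$ consist of $h_S$ and the $r$ largest entries of $h_{S^c}$. By (4), the norms of the remaining groups sum to at most $\sqrt{s/r}\,\|h'\|$. So $\|h\|^2\le2\|h'\|^2$ and $\|Ah\|\ge(\sqrt\delta-\sqrt{2s/r})\|h'\|\ge\frac12\sqrt\delta\,\|h'\|$. Part 2 applies with $\mu=\delta/8$. With $L_r=2$ we have $\kappa=16/\delta$ and $\nu\le2$. ∎

**Remark (noise and approximate sparsity).** The bound on the gap in Theorem 1 does not use optimality of $x^*$, and it uses (A2) only where the gap exceeds $\varepsilon\Delta_0$. So $x^*$ can be replaced by a sparse reference point.

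For example, let $x^\circ$ be $s$-sparse with $\|x^\circ\|_1=\tau$ and $\|Ax^\circ-b\|\le\sigma$. Let the restricted eigenvalue condition hold on its support with constant $2\mu$. If $x\in Q$ and $f(x)-f(x^\circ)>12\sigma^2$, then $\|A(x-x^\circ)\|>4\sigma$, and hence
$$f(x)-f(x^\circ)\ge\tfrac14\|A(x-x^\circ)\|^2\ge\tfrac\mu2\|x-x^\circ\|^2.$$
Whenever $\varepsilon\Delta_0\ge12\sigma^2$, the same number of products therefore gives $f(c)\le f(x^\circ)+\varepsilon\Delta_0$, even if the LASSO solution is dense.

## 4 Optimality

We now consider an arbitrary deterministic algorithm. It knows $b$, $\tau$, $c_0=0$, $\Delta_0$, and all parameters. Its $t$-th query is a pair $(x_t,y_t)$, and it receives both $Ax_t$ and $A^\top y_t$. Its other computations are unrestricted.

We use a resisting oracle that reveals one link of a chain per query, as in [10, 16]. The new feature is that the links have large supports, yet they cancel to give an exactly sparse solution. Letters introduced in this section are unrelated to those of Sections 2 and 3.

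Assume $J\ge10$. For positive integers $d$ and $p$, put
$$j_0=\lfloor J/4\rfloor,\quad M=(j_0+1)p,\quad H=M(d+1),\quad D=2H,\quad q=\lfloor s/(2M)\rfloor .$$
Assume also that $d\le\ell$ and $s\ge16H^2$. Then
$$M\le pJ/2,\qquad q\ge4D(d+1),\qquad q\ge s/(4M),\qquad M2^dq\le n.\tag{15}$$
Reserve $M$ disjoint blocks of $2^dq$ coordinates each.

### 4.1 Hiding a sparse vector

We choose vectors $h_1,\dots,h_H$ in order, $d+1$ for each block. The vector $h_t$ is chosen after the $t$-th query has been made. Within one block, denote the vectors by $h^0,\dots,h^d$, and let $C_{-1}$ be the whole block.

When $h_t=h^k$, consider the polytope of vectors that are supported on $C_{k-1}$, have entries in $[-1,1]$, and are orthogonal to $x_1,\dots,x_t,h_1,\dots,h_{t-1}$. It contains $0$. Let $h^k$ be one of its vertices, and set
$$C_0=\{i:|h^0(i)|=1\},\qquad C_k=\{i\in C_{k-1}:h^k(i)=h^0(i)\}\quad(k\ge1).$$
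The polytope is cut from a cube by fewer than $D$ equations. As in Beck–Fiala rounding [2], all but at most $D$ entries of $h^k$ on $C_{k-1}$ are therefore $\pm1$. Put $n_0=2^dq$, and $n_k=2^{d-k+1}q$ for $1\le k\le d$.

**Lemma 6.** *In each block, $n_k-3D\le\|h^k\|^2\le n_k$. The vector $\pi=\sum_{k=0}^d(q/n_k)h^k$ is $2q$-sparse, and $\|\pi\|_1=2^{-d}\|h^0\|_1$.*

*Proof.* Let $k\ge1$. For $i\in C_{k-1}$ put $\theta_i=(1+h^0(i)h^k(i))/2\in[0,1]$. These numbers sum to $|C_{k-1}|/2$ because $h^k\perp h^0$, and at most $D$ of them are not integers. So $|C_{k-1}|/2-D\le|C_k|\le|C_{k-1}|/2$. By induction,
$$2^{d-k}q-2D\le|C_k|\le2^{d-k}q\qquad(0\le k\le d).$$
The norm bounds follow from $|C_{k-1}|-D\le\|h^k\|^2\le|C_{k-1}|$.

Let $\pi^k=h^0+\sum_{l=1}^k2^{l-1}h^l$, so that $\pi=2^{-d}\pi^d$. Passing from $\pi^{k-1}$ to $\pi^k$ changes only the entries in $C_{k-1}$. There, $2^{k-1}h^0(i)$ becomes $2^k\theta_ih^0(i)$. This preserves the 1-norm. A nonzero entry of $\pi^d$ lies in $C_d$ or was fractional at some step, so there are at most $q+(d+1)D\le2q$ of them. ∎

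If $h_t$ is the vector $h^k$ of block $j$, define
$$\alpha_t=e^{-(j-1)/p},\qquad c_t=\alpha_t\,\frac q{n_k}\cdot\frac{2^dq-D}{\|h^0\|_1},$$
and let $x^*=\sum_{t=1}^Hc_th_t$. By Lemma 6, $x^*$ is $s$-sparse. Its 1-norm is
$$\tau:=(q-2^{-d}D)\sum_{j=1}^Me^{-(j-1)/p},$$
which does not depend on the queries.

Put $\gamma_t=\langle h_t,x^*\rangle=c_t\|h_t\|^2$, $E_t=c_t\gamma_t$, and $\bar E_t=\alpha_t^2q^2/n_k$. The last factor in $c_t$ lies in $[1-D/(2q),1]$, and $n_k\ge2q$. So Lemma 6 and (15) give
$$\Big(1-\frac1{2(d+1)}\Big)q\alpha_t\le\gamma_t\le q\alpha_t,\qquad \tfrac12\bar E_t\le E_t\le\bar E_t.\tag{16}$$
The numbers $\bar E_t$ in one block sum to $q\alpha_t^2$.

### 4.2 The hard LASSO problem

Define
$$F_t=\sum_{l=t}^H\Big(\bar E_l+\frac{q\alpha_l^2}{d+1}\Big),\qquad \varrho_1=\sqrt{F_1},\qquad \varrho_{t+1}=\sqrt{F_t-E_t-F_{t+1}}\quad(1\le t\le H),$$
with $F_{H+1}=0$. The $F_t$ do not depend on the queries. Summing a geometric series, and using (16), we find for $1\le t\le H$ that
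$$F_t\le3pq\alpha_t^2,\qquad \min\{\varrho_t^2,\varrho_{t+1}^2\}\ge\frac{q\alpha_t^2}{d+1}.\tag{17}$$
Moreover, the numbers $\varrho_{t+1}^2$ with $t$ in one block sum to at most $2q\alpha_t^2$. Let
$$a_t=\frac{F_t}{\varrho_t\gamma_t},\qquad a_t'=\frac{F_t-E_t}{\varrho_{t+1}\gamma_t},\qquad \xi_t=a_th_t-a_{t-1}'h_{t-1}.$$
Here $\xi_t$ is defined for $1\le t\le H+1$, with the convention $h_0=h_{H+1}=0$.

Fix a unit vector $u_1\in\mathbb R^{2H+1}$. After the $t$-th query, choose a unit vector $u_{t+1}$ orthogonal to $u_1,\dots,u_t$ and to the vectors formed by the first $2H+1$ entries of $y_1,\dots,y_t$. The problem is
$$B=\sum_{t=1}^{H+1}u_t\xi_t^\top,\qquad A=\begin{bmatrix}B\\ I\end{bmatrix},\qquad b=\begin{bmatrix}2\varrho_1u_1\\0\end{bmatrix}.$$

The terms of $B$ with index greater than $t$ annihilate the $t$-th query on both sides. The other terms are determined once $h_t$ has been chosen. Thus each query can be answered when it is made, and the answers agree with the final matrix. The data $b$, $\tau$, and $\Delta_0:=F_1$ are fixed in advance.

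**Lemma 7.** *The vector $x^*$ solves this problem, $f(0)-f(x^*)=F_1$, and (A2) holds with $\mu=1$. For every $r$-sparse $x$,*
$$\|Bx\|^2\le2304\,p^3Jd\,\frac rs\,\|x\|^2 .$$
*If $d=1$, then also $\|Bx\|^2\le576\,p^2\|x\|^2$ for every $x$.*

*Proof.* The definitions give $\langle\xi_1,x^*\rangle=\varrho_1$, and $\langle\xi_t,x^*\rangle=-\varrho_t$ for $t\ge2$. Hence $b-Ax^*=(\sum_t\varrho_tu_t,\,-x^*)$. Since $\sum_t\varrho_t\xi_t=\sum_t(E_t/\gamma_t)h_t=x^*$, we have $A^\top(b-Ax^*)=0$. It follows that
$$f(x)-f(x^*)=\tfrac12\|A(x-x^*)\|^2\ge\tfrac12\|x-x^*\|^2,\qquad f(0)-f(x^*)=\tfrac12\langle b,Ax^*\rangle=F_1 .$$

By (16) and (17), both $a_t$ and $a'_t$ lie in $[0,\Omega]$, where $\Omega=6p\sqrt{(d+1)/q}$. If $t$ and $t+1$ belong to the same block, then
$$a_t'-a_{t+1}=\frac{\varrho_{t+1}}{\gamma_t}+a_{t+1}\Big(\frac{\gamma_{t+1}}{\gamma_t}-1\Big).$$
Over one block, the squares of the first terms sum to at most $8/q\le\Omega^2$. Each second term has magnitude at most $\Omega/(d+1)$. So the squares $(a_t'-a_{t+1})^2$ sum to at most $4\Omega^2$ within a block.

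Fix a coordinate $i$. The sequence $h_0(i),\dots,h_{H+1}(i)$ consists of zeros, a possibly empty run of equal values $\pm1$ within one block, one further entry in $[-1,1]$, and zeros again. It changes value at most three times. At a change, $|\xi_{t+1}(i)|\le2\Omega$. Elsewhere $\xi_{t+1}(i)$ is zero, or it equals $\pm(a_t'-a_{t+1})$ with $t$ and $t+1$ in that block. Every column of $B$ therefore has squared norm at most $16\Omega^2$.

For $r$-sparse $x$, this gives $\|Bx\|^2\le16\Omega^2r\|x\|^2$, and (15) yields the first bound. Since the $h_t$ are orthogonal, we also have
$$\|Bx\|^2\le4\Omega^2\sum_t\langle h_t,x\rangle^2\le4\Omega^22^dq\,\|x\|^2 .$$
For $d=1$ this is the second bound. ∎

### 4.3 The lower bound

**Theorem 2.** *Let $s\le r\le n$, $\kappa\ge5000$, $\varepsilon\le e^{-10}$, and $s\ge16N_*^2$. Suppose a deterministic algorithm returns a point with gap at most $\varepsilon\Delta_0$ on every problem (1) that has an $s$-sparse solution and satisfies (A1) and (A2) with $L_r/\mu=\kappa$, the number of rows being unrestricted. Then on some such problem it uses at least $c_1N_*$ products, where $c_1>0$ is an absolute constant.*

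*Proof.* By scaling, take $\mu=1$ and $L_r=\kappa$. Let $N_0=j_0p(d+1)\ge pJd/8$, and run the algorithm against the oracle above. Suppose it stops after fewer than $N_0$ queries, with output $\hat x$. Treat $(\hat x,0)$ as its next query, and complete the construction with zero queries.

The vectors of the last $p$ blocks are orthogonal to $\hat x$. By (16), (17), and Lemma 7,
$$f(\hat x)-f(x^*)\ge\frac12\sum_{t>N_0}E_t\ge\frac{pq}4e^{-2j_0-2}\ge\frac{F_1}{12}e^{-J/2-2}>\varepsilon\Delta_0,$$
where the last step uses $J\ge10$. So at least $pJd/8$ queries are necessary whenever the construction is admissible and satisfies (A1). We make two choices of $d$ and $p$.

First take $d=1$ and $p=\lfloor\sqrt{\kappa/5000}\rfloor$. Then $1+576p^2\le\kappa$, so (A1) holds. Here $pJd$ is at least a constant multiple of $\sqrt\kappa J$. If $\nu<5000J$, then $N_*=O(\sqrt\kappa J)$ and this choice suffices.

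If $\nu\ge5000J$, also consider
$$d=\Big\lfloor\min\Big\{\ell,\frac{\nu}{5000J}\Big\}\Big\rfloor,\qquad p=\Big\lfloor\Big(\frac{\nu}{5000Jd}\Big)^{1/3}\Big\rfloor .$$
Both are positive, and $1+2304p^3Jd\,r/s\le\kappa$, so (A1) holds. Here $pJd\ge\frac12(\nu J^2d^2/5000)^{1/3}$, which is at least a constant multiple of $\min\{\nu,(\nu J^2\ell^2)^{1/3}\}$.

For both choices, $d\le\ell$ and $H\le pJd\le N_*$, so the construction is admissible. The larger of the two lower bounds is at least $c_1N_*$. ∎

The hard problems have $\|x^*\|_1=\tau$. Their matrices satisfy $\|h\|^2\le\|Ah\|^2\le\kappa\|h\|^2$ for $r$-sparse $h$, so after scaling they have the RIP with $1-\delta_r\ge2/(\kappa+1)$.

These matrices are tall, but they can be made wide by adding columns. Take the direct sum with a sufficiently wide matrix $\Phi$ having $\delta_r\le\frac12$, and pad $b$ with zeros. A feasible point $(x^*+h',h'')$ has $\|h''\|_1\le\sqrt s\,\|h'\|$. By (4), $\|h''\|=O(\|\Phi h''\|+\|h'\|)$. So (A2) persists, with $\mu$ reduced by an absolute factor.

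## 5 Other solution techniques

### 5.1 Restarted Euclidean methods [4, 6, 15]

Under quadratic growth, restarted acceleration needs $O(\sqrt{L/\mu}\,J)$ products. This is the known global form of the theorem in [6]. Theorem 1 recovers this order with $r=n$, and smaller $r$ replaces $L$ by $L_r$.

### 5.2 Methods using restricted eigenvalues [1, 13, 18]

Projected gradient and proximal gradient homotopy have rates that depend linearly on a restricted condition number [1, 18]. For the penalized problem, Lin and Xiao [13] obtain square-root dependence up to a logarithmic factor, under sparse eigenvalue conditions at an enlarged sparsity level. Theorem 1 needs only quadratic growth and an upper eigenvalue bound at level $s$. When the RIP holds at an enlarged level, Corollary 1(3) has no extra logarithmic factor.

### 5.3 Acceleration in the 1-norm [5, 8]

Restarted non-Euclidean acceleration with hard thresholding needs $O(\sqrt{sL_1/\mu}\,J)$ products up to logarithmic factors, where $L_1$ is the largest squared column norm. We borrow the thresholding of the prox-center from this work. One may always take $L_s\le sL_1$, and for RIP matrices $L_s\le2$. Theorem 1 also removes the logarithm of the dimension from the coefficient of $J$.

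### 5.4 Methods that learn the matrix [9, 14, 17]

Karmarkar, O'Carroll, and Sidford [9] use a learned low-rank model to solve simplex games with $\tilde O(\varepsilon^{-2/3})$ products. This matches the lower bound of Kornowski and Shamir [10] up to logarithms. Ouyang [17] and Loginov et al. [14] obtain error $O(L\tau^2/N^3)$ after $N$ products for quadratics on the 1-norm ball. These are the closest precedents for the cube root in (2), and such methods can be faster than ours when $s$ is small.

Ouyang's analysis also gains potential when a coordinate crosses a fixed threshold and its regularizer is relaxed. Lemma 2 uses a version of this idea with a continuum of thresholds and decaying weights.

## 6 Conclusions

The local bound $e\sqrt{L/\delta}\log(1/\varepsilon)$ of [6] can be replaced by $O(N_*)$. The new bound does not involve the full norm of $A$, needs no non-degeneracy, and is global under the restricted eigenvalue condition. Where both theorems apply, no deterministic algorithm improves it by more than a constant factor.

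The results count matrix-vector products only. A step of LEVEL-LASSO requires more arithmetic and memory than a step of Nesterov's method, and the parameters $s$, $L_r$, and $\mu$ must be supplied. We do not claim optimality for randomized algorithms, for $s<16N_*^2$, or for $\varepsilon>1/(e\ell)$.

## References

1. A. Agarwal, S. Negahban, M. J. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.* 40 (2012).
2. J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.* 3 (1981).
3. P. J. Bickel, Y. Ritov, A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37 (2009).
4. O. Fercoq, Z. Qu. Adaptive restart of accelerated gradient methods under local quadratic growth condition. *IMA J. Numer. Anal.* 39 (2019).
5. D. Garber. First-order sparse convex optimization: better rates with sparse updates. arXiv:2506.19075.
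6. M. Gu, L.-H. Lim, C. J. Wu. ParNes: a rapidly convergent algorithm for accurate recovery of sparse and approximately sparse signals. arXiv:0911.0492.
7. G. H. Hardy, J. E. Littlewood, G. Pólya. *Inequalities*, 2nd ed. Cambridge University Press, 1952.
8. S. Ilandarideva, A. Juditsky, G. Lan, T. Li. Accelerated stochastic approximation with state-dependent noise. arXiv:2307.01497.
9. I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.
10. G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.
11. G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.* 149 (2015).
12. R. Latała, P. Nayar. Hadamard products and bounds on moments of random vectors. *Adv. Math.* 375 (2020).
13. Q. Lin, L. Xiao. An adaptive accelerated proximal gradient method and its homotopy continuation for sparse optimization. *Proc. ICML*, PMLR 32 (2014).
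14. T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
15. I. Necoara, Yu. Nesterov, F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. *Math. Program.* 175 (2019).
16. A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity* 8 (1992).
17. Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314.
18. L. Xiao, T. Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM J. Optim.* 23 (2013).
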